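\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\norm#1{\|#1\|}
\def\inprod#1#2{\langle#1,\,#2\rangle}
\def\cA{{\cal A}}
\def\cC{{\cal C}}
\def\cM{{\cal M}}
\def\cT{{\cal T}}
\def\cX{{\cal X}}
\def\cY{{\cal Y}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\inte}{int}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A short proof of the metric subregularity behind the semismooth Newton
augmented Lagrangian method for Lasso problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Sun and Toh proved that, for a class of convex composite problems containing
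the Lasso, a second order sufficient condition makes the KKT operator metrically
subregular, even when the multipliers are not unique. We give a one-page proof
of this theorem. It treats all the variables in a single compactness argument
and has no case distinction. It uses neither the error bounds of Hoffman and
Robinson nor the reduction of a polyhedron to its critical cone. The same proof
covers the elastic net regularizer. We also give a direct proof of the
accompanying convergence rate theorem for the augmented Lagrangian method, so
that the rates for the Lasso rest only on elementary convex analysis.
\end{abstract}

\section{Introduction}

This paper concerns the stability of the convex composite problem
\[
({\bf P})\qquad \min\ \{f(x):=h(\cA x)-\inprod{c}{x}+p(x)\}
\]
and of its dual
\[
({\bf D})\qquad \min\ \{h^*(y)+p^*(z)\mid \cA^*y+z=c\}.
\]
Here $\cA:\cX\to\cY$ is a linear map between finite dimensional Euclidean
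spaces, $c\in\cX$, and $h:\cY\to\mathbb R$ and $p:\cX\to(-\infty,+\infty]$ are
closed, proper and convex. The Lasso is the case
$h=\frac12\norm{\cdot-b}^2$, $c=0$, $p=\lambda\norm{\cdot}_1$.

Li, Sun and Toh \cite{LST} solve ({\bf D}) by an augmented Lagrangian method
called {\sc Ssnal}. The central result of their analysis is
\cite[Theorem 1]{LST}: if $p^*$ is the indicator or the support function of a
polyhedron, then a second order sufficient condition implies that the KKT
operator $\cT_l$ is metrically subregular. Combined with the proximal point
theory of Rockafellar \cite{R76a,R76b} and Luque \cite{Luque}, this yields fast
convergence of both the primal and the dual iterates \cite[Theorem 3]{LST}.

The proof of the subregularity theorem in \cite{LST} has two stages. The first
bounds the error in $(y,z)$ by contradiction. It handles the two types of $p^*$
separately, and uses the local formula for the projection onto a polyhedron, the
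piecewise linear structure of the projection onto a critical cone, and the
closedness of linear images of polyhedral cones. The second bounds the error in
the multiplier $x$ by applying Robinson's theorem on polyhedral multifunctions
\cite{Robinson}, which rests on Hoffman's bound \cite{Hoffman}, to a proximal
residual.

The other related results that we know fall into two groups. Those in the first
group start from a second order condition. They include the results for
nonlinear programs in \cite{DR,HG,Klatte,IKS} and, for twice differentiable
data, the results of Mordukhovich and Sarabi \cite{MS} and Sarabi
\cite[Section 3]{Sarabi} on piecewise linear and piecewise linear-quadratic
composite problems. These works allow nonlinear constraints, and some of them
characterize the error bound exactly; we attempt neither. Sarabi's treatment
covers both types of $p^*$ at once, but it requires a reduction lemma for
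subdifferentials, proto-derivatives, and the theorems of Robinson and Hoffman.
For conic programs, Liu and Pan \cite{LP} turn the division into two stages into
a characterization. Results in the second group start from an error bound for
one of the two problems. In this way Li and Li \cite[Corollary 3.16]{LL} obtain
the subregularity of a KKT mapping in a few lines. In our notation, however,
they assume that $h^*$ is finite and strongly convex and that $\partial f$ is
already known to be subregular.

Our proof has one stage and quotes no error bound. We fix one polyhedral piece
of the graph of $\partial p^*$, project the perturbed multipliers onto the exact
multipliers in that piece, and normalize the \emph{whole} error in $(y,z,x)$.
The limit direction is then a feasible direction of the piece at every projected
point. This one fact does the work of both stages. With the subgradient
inequality and the second order condition, it shows that the $(y,z)$ part of the
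direction vanishes. With the projection inequality, it shows that the $x$ part
vanishes.

The individual devices are familiar. Normalizing a violating sequence and
freezing an active set come from the literature above, in particular
\cite{IKS,LST}. Comparing a multiplier with its projection onto the multiplier
set is common in degenerate nonlinear programming \cite{HG,FS}. What we add is
the arrangement that makes the polyhedral sensitivity theory unnecessary.

Section 2 fixes the definitions and assumptions. Section 3 proves the
subregularity theorem. Section 4 proves the convergence theorems
\cite[Theorems 2 and 3]{LST}, and Section 5 concludes. We do not discuss the
inner Newton solver of {\sc Ssnal}.

\section{Preliminaries}

Product spaces carry the Euclidean product norm. For a closed proper convex
function $g$, the mapping $\partial g$ is monotone, has a closed graph, and
satisfies $\partial g^*=(\partial g)^{-1}$ \cite[Sections 23 and 24]{R70}. The
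function $g$ is \emph{essentially smooth} exactly when
$\partial g=\{\nabla g\}$ on $\inte(\dom g)$ and $\partial g$ is empty elsewhere
\cite[Theorem 26.1]{R70}.

\begin{definition}[Error bound and metric subregularity]
Let $F$ be a multivalued mapping between Euclidean spaces with
$0\in F(\bar s)$, and let $\kappa\ge0$. We say that $F$ satisfies the error
bound condition for the origin with modulus $\kappa$ if, for some
$\varepsilon>0$,
\begin{equation}\label{eq:eb}
\dist(s,F^{-1}(0))\le\kappa\norm{w}\qquad
\text{whenever } w\in F(s) \text{ and } \norm{w}\le\varepsilon .
\end{equation}
We say that $F$ is metrically subregular at $\bar s$ for the origin with modulus
$\kappa$ if this holds for all $s$ in some neighborhood of $\bar s$.
\end{definition}

The Lagrangian of ({\bf D}) is
$l(y,z,x)=h^*(y)+p^*(z)-\inprod{x}{\cA^*y+z-c}$. The associated monotone
operator $\cT_l$ is described as follows: $(u_1,u_2,v)\in\cT_l(y,z,x)$ if and
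only if
\begin{equation}\label{eq:kkt}
\cA x+u_1\in\partial h^*(y),\qquad x+u_2\in\partial p^*(z),\qquad
\cA^*y+z-c=v.
\end{equation}
Its zeros are the \emph{KKT points}. We write
$\cM(\bar y,\bar z):=\{x\mid 0\in\cT_l(\bar y,\bar z,x)\}$ for the set of
multipliers at $(\bar y,\bar z)$. The next assumption and definition are those
of \cite{LST}.

\begin{assumption}\label{ass:1}
The function $h^*$ is essentially smooth, with a gradient that is locally
Lipschitz and directionally differentiable on $\inte(\dom h^*)$. The function
$p^*$ is the indicator $\delta_P$ or the support function $\delta_P^*$ of a
nonempty convex polyhedron $P\subseteq\cX$.
\end{assumption}

\begin{definition}[Second order sufficient condition]
Let $(\bar y,\bar z,\bar x)$ be a KKT point. The critical cone
$\cC(\bar y,\bar z)$ consists of the pairs $(d_1,d_2)\in\cY\times\cX$ such that
$d_2$ is tangent to $\dom p^*$ at $\bar z$ and
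\[
\cA^*d_1+d_2=0,\qquad \inprod{\nabla h^*(\bar y)}{d_1}+(p^*)'(\bar z;d_2)=0.
\]
The second order sufficient condition holds at $(\bar y,\bar z)$ if
\begin{equation}\label{eq:sosc}
\inprod{d_1}{(\nabla h^*)'(\bar y;d_1)}>0\qquad
\text{for all nonzero }(d_1,d_2)\in\cC(\bar y,\bar z).
\end{equation}
\end{definition}

The form of $p^*$ will be used only through the following standard observation.

\begin{proposition}\label{prop:graph}
Under Assumption \ref{ass:1}, $\gph\partial p^*$ is a finite union of convex
polyhedra.
\end{proposition}

\begin{proof}
Let $P=\{z\mid\inprod{a_i}{z}\le b_i,\ i=1,\dots,m\}$. By the Farkas lemma, the
normal cone at a point of $P$ is generated by the active $a_i$. Hence
\[
\gph\partial\delta_P=\bigcup_{J\subseteq\{1,\dots,m\}}
\{z\in P\mid\inprod{a_i}{z}=b_i,\ i\in J\}\times
\operatorname{cone}\{a_i\mid i\in J\},
\]
where $\operatorname{cone}\emptyset=\{0\}$. Finitely generated cones are
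polyhedra \cite[Theorem 19.1]{R70}. Exchanging the two factors gives
$\gph\partial\delta_P^*$.
\end{proof}

\section{Metric subregularity of the KKT operator}

We can now prove \cite[Theorem 1]{LST}.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:1} hold, and let $\bar s=(\bar y,\bar z,\bar x)$ be a
KKT point at which \eqref{eq:sosc} holds. Put
$S:=\{(\bar y,\bar z)\}\times\cM(\bar y,\bar z)\subseteq\cT_l^{-1}(0)$. Then
there are $\kappa\ge0$ and a neighborhood $U$ of $\bar s$ such that
\[
\dist(s,S)\le\kappa\norm{w}\qquad\text{for all } s\in U,\ w\in\cT_l(s).
\]
In particular, $\cT_l$ is metrically subregular at $\bar s$ for the origin.
\end{theorem}

\begin{proof}
Otherwise there are $s^k=(y^k,z^k,x^k)\to\bar s$ and
$w^k=(u_1^k,u_2^k,v^k)\in\cT_l(s^k)$ with $k\norm{w^k}<\dist(s^k,S)$. In
particular, $w^k\to0$.

\medskip\noindent{\bf Step 1: the limit direction.}
By Proposition \ref{prop:graph}, after passing to a subsequence, all the pairs
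$(z^k,x^k+u_2^k)$ lie in one polyhedron
\[
Q=\{\zeta\in\cX\times\cX\mid\inprod{q_i}{\zeta}\le\beta_i,\ i=1,\dots,r\}
\subseteq\gph\partial p^*.
\]
So does their limit $(\bar z,\bar x)$. Thus the closed convex set
\[
M:=\{x\mid(\bar z,x)\in Q,\ \cA x=\nabla h^*(\bar y)\}
\subseteq\cM(\bar y,\bar z)
\]
contains $\bar x$. Let $\tilde x^k$ be the projection of $x^k$ onto $M$, and put
$\tilde s^k:=(\bar y,\bar z,\tilde x^k)\in S$ and
$t_k:=\norm{s^k-\tilde s^k}$. Since
$\dist(s^k,S)\le t_k\le\norm{s^k-\bar s}$, we have $0<t_k\to0$ and
$w^k/t_k\to0$. Along a further subsequence, the same inequalities of $Q$ are
active at all the points $(\bar z,\tilde x^k)$, and
\[
(s^k-\tilde s^k)/t_k\to d=(d_1,d_2,d_3),\qquad\norm{d}=1.
\]
Subtract the first and third relations of \eqref{eq:kkt} at $\tilde s^k$ from
those at $s^k$, and divide by $t_k$. As $y^k=\bar y+t_kd_1+o(t_k)$ and
$\nabla h^*$ is Lipschitz near $\bar y$, the limit is
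\begin{equation}\label{eq:lin}
(\nabla h^*)'(\bar y;d_1)=\cA d_3,\qquad\cA^*d_1+d_2=0.
\end{equation}
For an active index $i$ we have
$\inprod{q_i}{(z^k-\bar z,\;x^k+u_2^k-\tilde x^k)}\le0$ for all $k$, and hence
$\inprod{q_i}{(d_2,d_3)}\le0$. The other inequalities are strict at
$(\bar z,\tilde x^k)$. Therefore, for each fixed $k$,
\begin{equation}\label{eq:key}
(\bar z+\tau d_2,\ \tilde x^k+\tau d_3)\in Q\qquad
\text{for all sufficiently small }\tau\ge0.
\end{equation}

\medskip\noindent{\bf Step 2: $d_1=0$ and $d_2=0$.}
Fix $k$. By \eqref{eq:key}, $d_2$ is tangent to $\dom p^*$ at $\bar z$, and for
small $\tau>0$ the subgradient inequalities at $\bar z$ and $\bar z+\tau d_2$
give
\[
\inprod{\tilde x^k}{d_2}\le\frac{p^*(\bar z+\tau d_2)-p^*(\bar z)}{\tau}
\le\inprod{\tilde x^k+\tau d_3}{d_2}.
\]
Hence $\inprod{d_2}{d_3}\ge0$ and
\[
(p^*)'(\bar z;d_2)=\inprod{\tilde x^k}{d_2}=-\inprod{\cA\tilde x^k}{d_1}
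=-\inprod{\nabla h^*(\bar y)}{d_1}.
\]
So $(d_1,d_2)\in\cC(\bar y,\bar z)$. By \eqref{eq:lin},
$\inprod{d_1}{(\nabla h^*)'(\bar y;d_1)}=-\inprod{d_2}{d_3}\le0$, and
\eqref{eq:sosc} forces $(d_1,d_2)=0$.

\medskip\noindent{\bf Step 3: $d_3=0$.}
Now \eqref{eq:lin} gives $\cA d_3=0$. By \eqref{eq:key}, for each $k$ there is
then a $\tau>0$ with $\tilde x^k+\tau d_3\in M$. Since $\tilde x^k$ is the
projection of $x^k$ onto $M$, it follows that
$\inprod{x^k-\tilde x^k}{d_3}\le0$. Dividing by $t_k$ and letting $k\to\infty$
yields $\norm{d_3}^2\le0$. Thus $d=0$, which contradicts $\norm{d}=1$.
\end{proof}

\begin{remark}
The proof applies unchanged to any closed proper convex $p$ for which
$\gph\partial p$ is a finite union of convex polyhedra. An example outside
Assumption \ref{ass:1} is the elastic net
$p=\lambda_1\norm{\cdot}_1+\lambda_2\norm{\cdot}^2$, for which this graph has
three linear pieces in each coordinate.
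\end{remark}

\begin{remark}
The Lipschitz continuity of $\nabla h^*$ was used only for the first equation
in \eqref{eq:lin}, and Minty's device \cite{Minty} removes the need for it. For
$e\in\cY$, apply the monotonicity of $\nabla h^*$ to the points $y^k$ and
$\bar y+t_ke$, and divide by $t_k^2$. In the limit,
\[
\inprod{\cA d_3-(\nabla h^*)'(\bar y;e)}{d_1-e}\ge0.
\]
The choice $e=d_1/2$ gives
$\inprod{d_1}{(\nabla h^*)'(\bar y;d_1)}\le-2\inprod{d_2}{d_3}$, which suffices
for Step 2. Once $d_1=0$, the choice $e=\tau\cA d_3$ with $\tau\downarrow0$
gives $\cA d_3=0$, which suffices for Step 3.
\end{remark}

\section{Asymptotic superlinear convergence of the augmented Lagrangian method}

The convergence theorems of \cite{LST} are deduced there from
\cite{R76a,R76b,Luque}. We prove them directly, so that no step leading to the
rates is left to a citation. The ideas in this section are those of Rockafellar
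and Luque. The structure of ({\bf D}) shortens the argument, because a single
inequality, \eqref{eq:gap} below, controls both $x^{k+1}$ and $y^{k+1}$. Here
$p$ is any closed proper convex function.

\begin{assumption}\label{ass:2}
The function $h$ is strictly convex and differentiable, and $\nabla h$ is
Lipschitz with constant $1/\alpha_h$, where $\alpha_h>0$.
\end{assumption}

This is implied by \cite[Assumption 2]{LST}, which asks for local strong
convexity in place of strict convexity. It makes $h^*$ essentially smooth
\cite[Theorem 26.3]{R70} and strongly convex with modulus $\alpha_h$
\cite[Proposition 12.60]{RW}.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf The outer iteration of {\sc Ssnal} \cite{LST}.}
Take $x^0\in\cX$ and $0<\sigma_k\uparrow\sigma_\infty\le\infty$. For
$k=0,1,\dots$:
\begin{description}
\item[Step 1.] Find an approximate minimizer $(y^{k+1},z^{k+1})$ of
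\[
\Psi_k(y,z):=l(y,z,x^k)+\frac{\sigma_k}{2}\norm{\cA^*y+z-c}^2.
\]
\item[Step 2.] Set $x^{k+1}:=x^k-\sigma_k(\cA^*y^{k+1}+z^{k+1}-c)$.
\end{description}}}
\medskip

The accuracy in Step 1 is governed by Rockafellar's criteria, in which
$\varepsilon_k,\delta_k,\delta_k'\ge0$:
\begin{align*}
&({\rm A}) && \Psi_k(y^{k+1},z^{k+1})-\inf\Psi_k\le\varepsilon_k^2/(2\sigma_k),
&& \textstyle\sum_k\varepsilon_k<\infty,\\
&({\rm B1}) && \Psi_k(y^{k+1},z^{k+1})-\inf\Psi_k
\le\delta_k^2\norm{x^{k+1}-x^k}^2/(2\sigma_k),
&& \textstyle\sum_k\delta_k<\infty,\\
&({\rm B2}) && \dist(0,\partial\Psi_k(y^{k+1},z^{k+1}))
\le\delta_k'\norm{x^{k+1}-x^k}/\sigma_k, && \delta_k'\to0.
\end{align*}

\begin{theorem}\label{thm:rate}
Let Assumption \ref{ass:2} hold, let the solution set $\Omega$ of $({\bf P})$ be
nonempty, and let the iterates satisfy {\rm(A)}.
\begin{enumerate}
\item[\rm(a)] The sequence $\{x^k\}$ converges to some $x^*\in\Omega$. Problem
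$({\bf D})$ has a unique solution $(y^*,z^*)$, which lies in
$\inte(\dom h^*)\times\dom p^*$, and $(y^k,z^k)\to(y^*,z^*)$.
\item[\rm(b)] If {\rm(B1)} holds and $\partial f$ satisfies the error bound
condition for the origin with modulus $a_f$, then for all large $k$,
\[
\dist(x^{k+1},\Omega)\le\theta_k\dist(x^k,\Omega),\qquad
\theta_k:=\frac{a_f(a_f^2+\sigma_k^2)^{-1/2}+2\delta_k}{1-\delta_k},
\]
and $\theta_k\to a_f(a_f^2+\sigma_\infty^2)^{-1/2}<1$.
\item[\rm(c)] If {\rm(B2)} holds and $\cT_l$ is metrically subregular at
$(y^*,z^*,x^*)$ for the origin with modulus $a_l$, then for all large $k$,
\[
\norm{(y^{k+1},z^{k+1})-(y^*,z^*)}
\le\frac{a_l(1+\delta_k')}{\sigma_k}\norm{x^{k+1}-x^k}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\hat x^k$ minimize $f+\norm{\cdot-x^k}^2/(2\sigma_k)$, and put
\[
g^k:=(x^k-\hat x^k)/\sigma_k\in\partial f(\hat x^k),\qquad
\hat y^k:=\nabla h(\cA\hat x^k),\qquad\hat z^k:=c-\cA^*\hat y^k+g^k.
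\]
Then $\hat z^k\in\partial p(\hat x^k)$. So
$\cA\hat x^k\in\partial h^*(\hat y^k)$, $\hat x^k\in\partial p^*(\hat z^k)$ and
$\hat x^k=x^k-\sigma_k(\cA^*\hat y^k+\hat z^k-c)$. Write
\[
\Psi_k(y,z)=h^*(y)+p^*(z)
+\frac{\norm{x^k-\sigma_k(\cA^*y+z-c)}^2-\norm{x^k}^2}{2\sigma_k}.
\]
The subgradient inequalities for $p^*$ and for the strongly convex $h^*$ give
\[
\Psi_k(y^{k+1},z^{k+1})-\Psi_k(\hat y^k,\hat z^k)\ge
\frac{\alpha_h}{2}\norm{y^{k+1}-\hat y^k}^2
+\frac{\inprod{\hat x^k}{\hat x^k-x^{k+1}}}{\sigma_k}
+\frac{\norm{x^{k+1}}^2-\norm{\hat x^k}^2}{2\sigma_k},
\]
and therefore
\begin{equation}\label{eq:gap}
\alpha_h\sigma_k\norm{y^{k+1}-\hat y^k}^2+\norm{x^{k+1}-\hat x^k}^2
\le2\sigma_k\big(\Psi_k(y^{k+1},z^{k+1})-\inf\Psi_k\big).
\end{equation}
Also, for $x\in\Omega$, monotonicity gives $\inprod{g^k}{\hat x^k-x}\ge0$, that
is,
\begin{equation}\label{eq:fejer}
\norm{\hat x^k-x}^2+\norm{x^k-\hat x^k}^2\le\norm{x^k-x}^2.
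\end{equation}

(a) Let $x\in\Omega$. By (A), \eqref{eq:gap} and \eqref{eq:fejer},
\[
\norm{x^{k+1}-x}-\varepsilon_k\le\norm{\hat x^k-x}\le\norm{x^k-x}.
\]
As $\sum_k\varepsilon_k<\infty$, the sequences $\norm{x^k-x}$ and
$\norm{\hat x^k-x}$ have a common finite limit. By \eqref{eq:fejer},
$x^k-\hat x^k\to0$, and so $g^k\to0$. A cluster point $x^*$ of the bounded
sequence $\{x^k\}$ thus satisfies $0\in\partial f(x^*)$, and the choice $x=x^*$
shows that $x^k\to x^*$. Now (A) and \eqref{eq:gap} give
$y^k\to y^*:=\nabla h(\cA x^*)$, and the update of $x^k$ gives
$z^k\to z^*:=c-\cA^*y^*$.

The inclusion $0\in\partial f(x^*)$ says that $z^*\in\partial p(x^*)$. Hence
$(y^*,z^*,x^*)$ is a KKT point, and in particular
$(y^*,z^*)\in\inte(\dom h^*)\times\dom p^*$. For any KKT point
$(\bar y,\bar z,\bar x)$ and any $(y,z)$ with $\cA^*y+z=c$, the same two
subgradient inequalities give
\[
h^*(y)+p^*(z)\ge h^*(\bar y)+p^*(\bar z)+\frac{\alpha_h}{2}\norm{y-\bar y}^2.
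\]
So $(y^*,z^*)$ is the only solution of ({\bf D}), and every KKT point has
$(\bar y,\bar z)=(y^*,z^*)$.

(b) Put $\rho_k:=\dist(x^k,\Omega)$. Taking for $x$ in \eqref{eq:fejer} the
projection of $x^k$ onto $\Omega$, we get
\[
\dist(\hat x^k,\Omega)^2+\norm{x^k-\hat x^k}^2\le\rho_k^2.
\]
Since $g^k\to0$, the error bound gives
$\sigma_k\dist(\hat x^k,\Omega)\le a_f\norm{x^k-\hat x^k}$ for large $k$. Hence
$\dist(\hat x^k,\Omega)\le a_f(a_f^2+\sigma_k^2)^{-1/2}\rho_k$. By (B1) and
\eqref{eq:gap}, $\norm{x^{k+1}-\hat x^k}\le\delta_k\norm{x^{k+1}-x^k}$. Together
with $\norm{x^k-\hat x^k}\le\rho_k$, this shows that, once $\delta_k<1$,
\begin{equation}\label{eq:step}
\norm{x^{k+1}-x^k}\le\rho_k/(1-\delta_k).
\end{equation}
Consequently,
\[
\rho_{k+1}\le\dist(\hat x^k,\Omega)+\norm{x^{k+1}-\hat x^k}
\le\Big(a_f(a_f^2+\sigma_k^2)^{-1/2}+\frac{\delta_k}{1-\delta_k}\Big)\rho_k
\le\theta_k\rho_k.
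\]

(c) Let $(u_1,u_2)$ be the element of least norm in
\[
\partial\Psi_k(y^{k+1},z^{k+1})=
\big(\partial h^*(y^{k+1})-\cA x^{k+1}\big)\times
\big(\partial p^*(z^{k+1})-x^{k+1}\big).
\]
By \eqref{eq:kkt}, the vector $w:=(u_1,u_2,(x^k-x^{k+1})/\sigma_k)$ belongs to
$\cT_l(y^{k+1},z^{k+1},x^{k+1})$. By (B2),
$\norm{w}\le(1+\delta_k')\norm{x^{k+1}-x^k}/\sigma_k$, which tends to zero. By
(a), inequality \eqref{eq:eb} applies with $\kappa=a_l$ for large $k$. The claim
follows because every KKT point has $(y^*,z^*)$ as its first two components.
\end{proof}

\begin{remark}\label{rem:lasso}
If Assumption \ref{ass:1} also holds, then Theorem \ref{thm:main} supplies
everything that (b) and (c) need. Indeed, a nonzero critical direction has
$d_1\ne0$, so the strong convexity of $h^*$ implies \eqref{eq:sosc}. Theorem
\ref{thm:main} at $(y^*,z^*,x^*)$ then gives (c) with $a_l=\kappa$. Moreover,
\[
(0,0,g^k)\in\cT_l(\hat y^k,\hat z^k,\hat x^k),\qquad
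(\hat y^k,\hat z^k,\hat x^k)\to(y^*,z^*,x^*),\qquad
\cM(y^*,z^*)\subseteq\Omega.
\]
So $\dist(\hat x^k,\Omega)\le\kappa\norm{g^k}$ for large $k$. This was the only
use of the error bound in (b), whose conclusion therefore holds with
$a_f=\kappa$.

This covers the Lasso, where $\Omega\neq\emptyset$ by coercivity,
$h^*(y)=\frac12\norm{y}^2+\inprod{b}{y}$, and $p^*$ is the indicator of a cube.
Under (A), (B1) and (B2), $\dist(x^k,\Omega)$ then tends to zero Q-linearly. By
(c) and \eqref{eq:step}, $(y^k,z^k)$ converges R-linearly, a consequence noted
in \cite{CST} and \cite[Remark 2]{LST}. Both rates are superlinear when
$\sigma_\infty=\infty$.
\end{remark}

\section{Conclusion}

The subregularity theorem of Li, Sun and Toh follows from the feasibility
relation \eqref{eq:key}, the subgradient inequality and the projection
inequality. Polyhedrality enters only to ensure that there are finitely many
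pieces and finitely many active sets. With Theorem \ref{thm:rate} and Remark
\ref{rem:lasso}, this gives the primal and dual convergence rates of
{\sc Ssnal} for the Lasso without appeal to any earlier error bound.

\end{document}
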